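\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dd}{\,\mathrm{d}}
\newenvironment{pfof}{\noindent{\em Proof:} }{\hfill $\blacksquare$\medskip}

\begin{document}

\title{The Price of Private Capacities in\\ Prior-free Procurement Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A buyer procures units of an item from capacitated sellers and resells them. How much of a prior-free profit guarantee does she lose if the capacities, as well as the valuations, are private? We study this question for all benchmarks that are non-decreasing in the capacities. Capacities lie in a known finite set $Q$, and sellers can understate them but cannot overstate them.
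First, for linear revenue curves, we show that the worst-case loss factor is exactly the competitive ratio of randomized online bidding on $Q$. This is $4/3$ for $Q=\{1,2\}$, is never more than $e$, and tends to $e$ for $Q=\{1,\dots,L\}$ as $L$ grows. The upper bound is a black-box reduction with a universally truthful output. The matching lower bound uses many sellers and a specially constructed benchmark, which is not monotone in the valuations.
Second, we show that a loss factor approaching $6/5$ can be unavoidable even for two sellers and a benchmark that is monotone in both parameters.
Third, for every concave revenue curve, we give a black-box reduction that loses a factor of at most $2e+1$ and whose output is truthful in expectation. This factor does not depend on the curve, the benchmark, the number of sellers, or $Q$.
\end{abstract}

\section{Introduction}

An intermediary who buys from suppliers in order to resell is usually unsure of two things: what a unit costs each supplier, and how many units each supplier can deliver. The second uncertainty creates its own incentive problem. If an auction gives better terms to small suppliers, or raises its price when supply is short, then a supplier may gain by hiding part of his capacity.

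Ray, Mandal and Narahari \cite{ray} studied this setting without a prior distribution, comparing the profit of an auction with a benchmark on every input. They treat known and private capacities separately, and regard the latter case as inherently harder. In this paper we ask how much harder it is. Suppose some auction attains a profit guarantee when the capacities are public. What fraction of that guarantee can always be kept when they are private? We call the reciprocal of this fraction the \emph{price of private capacities}. We consider guarantees that do not fall when a seller gains capacity. For these we determine the price exactly when the revenue curve is linear, and bound it by an absolute constant when the curve is concave.

\section{Prior Art and Contributions}

Myerson \cite{myerson} characterized optimal auctions for single-dimensional bidders with a known prior. Iyengar and Kumar \cite{iyengar} extended this approach to procurement from sellers with private capacities. Related Bayesian work covers buyers with private capacities or demands \cite{malakhov,devanur} and buyers with public or private budgets \cite{feng}. Our guarantees are of a different kind, since they hold input by input.

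\subsection{Related Work and Research Gaps}

The competitive analysis of auctions, and the use of equal-revenue distributions for lower bounds, are developed by Goldberg et al.\ \cite{goldberg}. Chen, Gravin and Lu \cite{cgl,cgl2} treat the benchmark as a parameter, as we do. In \cite{cgl} they characterize the optimal competitive ratio of digital goods auctions for every monotone benchmark. That characterization is for bidders with one private parameter.

For private capacities, Ray et al.\ \cite{ray} give a random sampling auction for linear revenue curves, and leave concave curves open. Wu et al.\ \cite{wu} later designed a truthful profit extractor and a sampling auction for private capacities and symmetric submodular (that is, concave) revenue. Both papers analyze a particular auction against a single price benchmark. We know of no earlier result that transfers general prior-free guarantees from public to private capacities, or that separates the optimal competitive ratios of the two models.

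Our answer involves \emph{online bidding}, for which Chrobak et al.\ \cite{chrobak} proved that the folklore ratio $e$ of randomized doubling is optimal. They build incremental solutions to the $k$-median problem by taking unions of solutions along a bidding sequence. Our reduction for linear curves applies the same idea to allocation rules, and Lemma~\ref{lem:offers} is close to their dual linear program. Two further difficulties are specific to auctions. In the lower bound, the auction can shift the burden of producing profit between sellers, so almost all of the profit must come from sellers whose private capacities are costly. With a concave curve, adding allocation rules can flood the resale market and destroy the profit.

\subsection{Contributions}

Throughout, capacities lie in a known finite set $Q$ and cannot be overstated. The following results concern benchmarks that are non-decreasing in the capacities. Let $c(Q)\le e$ be the ratio of randomized online bidding on $Q$.

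First, for linear revenue curves, the price of private capacities equals $c(Q)$ for every $Q$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound holds against all auctions that are truthful in expectation, whether or not they arise from a reduction. It is a worst case over benchmarks and numbers of sellers, and we do not claim that the benchmarks of \cite{ray} attain it.

Second, the two models remain separated, by a factor approaching $6/5$, for two sellers and benchmarks that are also monotone in the valuations (Theorem~\ref{thm:two}).

Third, for every concave revenue curve the price is at most $2e+1<6.44$, with truthfulness in expectation (Theorem~\ref{thm:concave}). Up to this factor, it suffices to design auctions for public capacities, which is a single-dimensional problem.

\section{Sellers with Public and Private Capacities}

\subsection{Setup}

Let $Q=\{\kappa_1<\dots<\kappa_L\}$ be a set of positive integers. There are $n$ sellers. Seller $i$ has a valuation $v_i\ge0$ per unit and a capacity $q_i\in Q$. The buyer earns $\R(k)$ from reselling $k$ units, where $\R$ is concave and $\R(0)=0$. We extend $\R$ to real arguments by linear interpolation.

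On bids $(\vv,\qq)$, an auction $\A$ buys a random integer number of units, at most $q_i$, from each seller $i$. Let $x_i(\vv,\qq)$ be the expected quantity and $t_i(\vv,\qq)$ the expected total payment, which we assume is finite. The utility of a seller is $t_i$ minus his true valuation times $x_i$. We write $\A(\vv,\qq)$ for the expected profit, that is, resale revenue minus payments. By concavity,
\begin{equation}\label{eq:jensen}
\A(\vv,\qq)\le \R\Big(\sum_i x_i\Big)-\sum_i t_i .
\end{equation}

An auction is \emph{valuation-truthful} if, for all capacities and all bids of the others, a seller maximizes his utility by reporting his true valuation, and this utility is non-negative. This is the requirement when capacities are public. It is \emph{fully truthful} if, in addition, no report $(v_i',q_i')$ with $q_i'\le q_i$ is better than the truth. As in \cite{iyengar,ray}, overstating a capacity is not allowed. Both notions are in expectation. We say that they hold \emph{universally} if they hold for every outcome of the auction's coins.

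\subsection{Prior-Free Benchmarks}

A \emph{benchmark} is a function $f(\vv,\qq)\ge0$. An auction is \emph{$\beta$-competitive} against $f$ if $\A(\vv,\qq)\ge f(\vv,\qq)/\beta$ on all inputs. We call $f$ \emph{capacity-monotone} if it is non-decreasing in each $q_i$.

The optimal single price and multiple price profits, $\F$ and $\T$, are capacity-monotone. So are their minima over the deletion of one seller. So is the best profit at a single price that at least two sellers would accept, which for linear curves is the positive part of the benchmark $\F^{(2)}$ of \cite{ray}.

\begin{definition}
The \emph{price of private capacities} $\Pi(\R,Q)$ is the infimum of the numbers $P$ with the following property. For every $n$, every $\beta$ and every capacity-monotone benchmark $f$, if some valuation-truthful auction is $\beta$-competitive against $f$, then some fully truthful auction is $P\beta$-competitive against $f$.
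\end{definition}

For an auction $\A$, define
\[
\underline{\A}(\vv,\qq)=\min\{\A(\vv,\qq') : \qq'\in Q^n,\ \qq'\ge\qq\}.
\]
If $\A$ is $\beta$-competitive against a capacity-monotone $f$, then $\underline{\A}\ge f/\beta$. Our reductions compete with $\underline{\A}$, so they do not need to know the benchmark.

\subsection{Allocation Rules and Payments}

When everything else is fixed, we write $x_i(p)$ for the allocation of seller $i$ if he reports valuation $p$. The following facts are standard \cite{myerson,iyengar}.

\begin{lemma}\label{lem:pay}
(a) In a valuation-truthful auction, $x_i(p)$ is non-increasing and
\begin{equation}\label{eq:pay}
t_i\ \ge\ \int_0^\infty x_i(\max\{p,v_i\})\dd p .
\end{equation}
(b) Let $x_i(\vv,\qq)\in[0,q_i]$ be non-increasing and integrable in $v_i$, for each $i$. Every auction with these expected allocations and with equality in \eqref{eq:pay} is valuation-truthful. It is fully truthful if each $x_i$ is also non-decreasing in $q_i$. Some such auction has equality in \eqref{eq:jensen}.
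\end{lemma}
\begin{pfof}
(a) The truthful utility, as a function of the valuation $p$, is non-negative and convex with subgradient $-x_i(p)$. Hence $x_i$ is non-increasing and $t_i-v_ix_i(v_i)\ge\int_{v_i}^\infty x_i(p)\dd p$, which is \eqref{eq:pay}.

(b) Fix the other bids. The report $(v',q')$ gives utility
\[
(v'-v_i)\,x_i(v',q')+\int_{v'}^\infty x_i(p,q')\dd p\ \le\ \int_{v_i}^\infty x_i(p,q')\dd p ,
\]
with equality if $v'=v_i$. This proves both truthfulness claims.

For the last claim, let $X_i=x_1+\dots+x_i$ and $X_0=0$, draw $U$ uniformly from $[0,1)$, and buy $\lfloor X_i+U\rfloor-\lfloor X_{i-1}+U\rfloor$ units from seller $i$. This number has mean $x_i$ and is at most $\lceil x_i\rceil\le q_i$. The total is $\lfloor X_n\rfloor$ or $\lceil X_n\rceil$, and $\R$ is linear between these two values.
\end{pfof}

Payments with equality in \eqref{eq:pay} are called \emph{threshold payments}.

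\section{Private Capacities with a Linear Revenue Curve}

\subsection{Setup}

In this section $\R(k)=rk$ with $r>0$. The profit is then the sum of the \emph{gains} $\pi_i=rx_i-t_i$ from the individual sellers.

A \emph{ladder} is a set $G\subseteq Q$ containing $\kappa_L$. For $q\in Q$, let $G(q)$ be the smallest element of $G$ that is at least $q$. Define
\begin{equation}\label{eq:c}
\cost(G,q)=\sum_{g\in G,\ g\le G(q)}g,
\qquad
c(Q)=\min\ \max_{q\in Q}\ \frac{\E[\cost(G,q)]}{q},
\end{equation}
where the minimum is over distributions on ladders. This is the optimal ratio of randomized online bidding on $Q$. Chrobak et al.\ \cite[Theorem 4]{chrobak} show that $c(Q)\le e$ for every $Q$, and that $c(\{1,\dots,L\})\to e$ as $L\to\infty$.

\begin{example}
For $Q=\{1,2\}$, use the ladder $\{2\}$ with probability $a$ and $\{1,2\}$ otherwise. The two ratios in \eqref{eq:c} are $1+a$ and $(3-a)/2$. Hence $c(Q)=4/3$, attained at $a=1/3$.
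\end{example}

\subsection{Capacity Ladder Auction (CLA)}

Let $\A$ be a valuation-truthful auction with allocation rule $x$. We round the capacities up to a ladder. Each seller is then given, all together, the offers that he would receive at his own rung and at every lower rung. He therefore has nothing to gain by moving down the ladder.

\begin{enumerate}
\item Let $G$ have an optimal distribution in \eqref{eq:c}. Applying $G$ to vectors coordinatewise, compute
\[
y_i(\vv,\qq)=\frac{\ind[v_i\le r]}{c(Q)}\ \E_G\sum_{g\in G,\ g\le G(q_i)}x_i\big(\vv,(g,G(\qq_{-i}))\big).
\]
\item Draw $U$ uniformly from $[0,1)$ and buy $\lfloor y_i+U\rfloor$ units from seller $i$.
\item Make the threshold payments of the rule $\lfloor y_i+U\rfloor$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For a linear revenue curve, CLA is universally fully truthful, and its expected profit is at least $\underline{\A}(\vv,\qq)/c(Q)$ on every input.
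\end{theorem}
\begin{pfof}
The summand indexed by $g$ is at most $g$, so $y_i\le\E[\cost(G,q_i)]/c(Q)\le q_i$. Each summand is non-negative, non-increasing in $v_i$ and independent of $q_i$. Raising $q_i$ only adds summands. Thus, for every $U$, the rule $\lfloor y_i+U\rfloor$ is at most $q_i$, vanishes for $v_i>r$, and has both monotonicity properties of Lemma~\ref{lem:pay}(b). This proves truthfulness. Averaging over $U$ gives the rule $y$ with its threshold payments.

For a non-increasing function $h$, put
\[
\Psi_i(h)=\int_0^r\big[h(v_i)-h(\max\{p,v_i\})\big]\dd p .
\]
This is non-negative, linear in $h$, and unchanged if $h$ is set to zero above $r$. The expected gain of CLA from seller $i$ is $\Psi_i(y_i)$. By \eqref{eq:pay}, the gain of $\A$ from seller $i$ is at most $\Psi_i(x_i)$, at any capacity vector. Keep only the summand $g=G(q_i)$ in $\Psi_i(y_i)$ and sum over $i$. The profit of CLA is then at least $\E_G[\A(\vv,G(\qq))]/c(Q)$, and $G(\qq)\ge\qq$.
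\end{pfof}

With a linear curve and public capacities, a seller behaves like a digital goods bidder with value $q_i(r-v_i)$. Results for digital goods, such as the characterization in \cite{cgl}, can therefore be used to supply the auction $\A$.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\R$ be linear. For every $Q$ and every $\beta<c(Q)$, there are a number of sellers $n$ and a capacity-monotone benchmark $f$ such that some valuation-truthful auction is $1$-competitive against $f$, but no fully truthful auction is $\beta$-competitive against $f$. Consequently $\Pi(\R,Q)=c(Q)$.
\end{theorem}

We describe a seller by his \emph{margin} $w=r-v$, so that his utility is $wx-\pi$. We use only finitely many margins. Since rescaling money changes no ratio, we may assume that $r$ exceeds all of them. To \emph{offer $a$ units at margin $z>0$} means to add $a\,\ind[w\ge z]$ to the seller's allocation rule. Under threshold payments this adds $az\,\ind[w\ge z]$ to the gain. If the offers to each seller do not depend on his own valuation and total at most his capacity, then Lemma~\ref{lem:pay} gives a valuation-truthful auction. Its profit is never negative.

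\begin{lemma}\label{lem:chain}
Fix a fully truthful auction and the bids of all sellers but one. Consider types of this seller with margins $0<w_1<\dots<w_J$, non-decreasing capacities that are at most $\kappa$, and weights $\mu_k\ge0$. Let $\pi_k$ be the gain from type $k$, and let $\omega_k=w_k\sum_{j\ge k}\mu_j$. If all the $\omega_k$ are equal, or all the capacities are equal, then $\sum_k\mu_k\pi_k\le\kappa\max_k\omega_k$.
\end{lemma}
\begin{pfof}
Let $x_k$ be the allocation of type $k$, and let $x_0=\pi_0=0$. Type $1$ has non-negative utility, and type $k>1$ may report type $k-1$. Hence $\pi_k-\pi_{k-1}\le w_k(x_k-x_{k-1})$, and so $\sum_k\mu_k\pi_k\le\sum_k\omega_k(x_k-x_{k-1})$. In the first case this sum telescopes. In the second, its increments $x_k-x_{k-1}$ are non-negative by Lemma~\ref{lem:pay}(a). In both cases $x_J\le\kappa$ gives the claim.
\end{pfof}

\begin{example}
Capacity-monotonicity cannot be dropped from the definition of $\Pi$. Take one seller and a large $K$. Let $f=K^{\ell-1}\kappa_\ell$ on the type with margin $K^{\ell-1}$ and capacity $\kappa_\ell$, for each $\ell$, and let $f=0$ elsewhere. With public capacities a single offer attains $f$. Now weight these types so that every $\omega_\ell$ is $1$. The mean of $f$ is at least $(1-1/K)\sum_\ell\kappa_\ell$, while a fully truthful auction earns at most $\kappa_L$. For $Q=\{1,\dots,L\}$ the ratio approaches $(L+1)/2$.
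\end{example}

The proof of Theorem~\ref{thm:lower} uses two kinds of sellers. Each \emph{main seller} has a random \emph{height}, which limits his type. A fully truthful auction gains from him, on average, no more than the capacity at that height. A valuation-truthful auction gains about $c(Q)$ times as much, provided that the public capacities are uncorrelated with the heights. However, a capacity-monotone benchmark must be met at every larger capacity vector, including correlated ones. We therefore encode the heights in the bids of \emph{helpers}. The helpers yield almost no profit on average, but they yield a great deal whenever such a correlation occurs.

If $L=1$, then $c(Q)=1$, and one seller with a benchmark equal to his surplus at a single type proves the theorem. So let $L\ge2$ and fix $\epsilon\in(0,1/4)$. We first choose the law of the heights and the offers to the main sellers.

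\begin{lemma}\label{lem:offers}
There are a random variable $\tau\in\{1,\dots,L\}$ whose probabilities are positive and rational, numbers $d_\ell\ge0$, and numbers $a(s,h,\ell)\ge0$ for $s,h,\ell\in\{1,\dots,L\}$, with the following properties. Here $\theta_\ell=\Pr[\tau\ge\ell]$ and $C=\sum_\ell d_\ell$.
\begin{enumerate}
\item[(i)] $C\ge(c(Q)-\epsilon)\,\E[\kappa_\tau]$ and $C\ge1$.
\item[(ii)] $\sum_\ell a(s,h,\ell)\le\kappa_s$ for all $s$ and $h$.
\item[(iii)] $\E[a(s,\tau,\ell)\mid\tau\ge\ell]=d_\ell/\theta_\ell$ whenever $s\ge\ell$.
\end{enumerate}
\end{lemma}
\begin{pfof}
By the minimax theorem there is a probability vector $\eta$ such that $\sum_\ell\eta_\ell\,\cost(G,\kappa_\ell)/\kappa_\ell\ge c(Q)$ for every ladder $G$. Take $\Pr[\tau=\ell]$ proportional to $\eta_\ell/\kappa_\ell$, and perturb these probabilities slightly to make them positive and rational. Then
\begin{equation}\label{eq:hard}
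\E[\cost(G,\kappa_\tau)]\ge(c(Q)-\epsilon)\,\E[\kappa_\tau]\quad\text{for every ladder }G.
\end{equation}
Define $C_0=0$ and $C_s=\min_{1\le\ell\le s}(C_{\ell-1}+\theta_\ell\kappa_s)$. Every term in the minimum defining $C_{s+1}$ is at least $C_s$, so $d_\ell=C_\ell-C_{\ell-1}$ is non-negative. Also $C=C_L\ge C_1=\kappa_1\ge1$. Unrolling the recursion gives $0=s_0<s_1<\dots<s_J=L$ with $C=\sum_j\theta_{s_{j-1}+1}\kappa_{s_j}$. This is $\E[\cost(G,\kappa_\tau)]$ for $G=\{\kappa_{s_1},\dots,\kappa_{s_J}\}$, so \eqref{eq:hard} gives (i).

Realize $\tau$ as $\max\{\ell:U\le\theta_\ell\}$, with $U$ uniform on $(0,1]$. For fixed $s$, the intervals
\[
I_{s,\ell}=\Big(\frac{C_s-C_\ell}{\kappa_s},\ \frac{C_s-C_{\ell-1}}{\kappa_s}\Big],\qquad \ell\le s,
\]
are disjoint and have lengths $d_\ell/\kappa_s$. By the definition of $C_s$, we have $I_{s,\ell}\subseteq(0,\theta_\ell]$. Put $a(s,h,\ell)=\kappa_s\Pr[U\in I_{s,\ell}\mid\tau=h]$ for $\ell\le s$, and $a(s,h,\ell)=0$ otherwise. Disjointness gives (ii). Since $\tau\ge\ell$ exactly when $U\le\theta_\ell$, we also get (iii).
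\end{pfof}

\subsubsection*{The Distribution of Types.}
Let $K=2L^3\kappa_L^2/\epsilon^2$ and $z_\ell=K^{\ell-1}$. There are $N$ main sellers and, for each $\ell=2,\dots,L$, a group of $H$ helpers. We will choose first $N$ and then $H$ large.

Since $\theta_\ell/\theta_{\ell-1}$ is rational, we can fix an integer $M_\ell\ge2$ and a map from $\mathbb{Z}_{M_\ell}$ to $\{0,1\}^N$ that sends a uniform element to $N$ independent bits of mean $\theta_\ell/\theta_{\ell-1}$. Types are drawn as follows.

\begin{enumerate}
\item Each helper in group $\ell$ independently draws an \emph{index} $k\in\{0,\dots,M_\ell-1\}$, with $\Pr[k\ge j]=2^{-j}$ for $j<M_\ell$. His capacity is $\kappa_1$ and his margin is $2^k\rho_\ell/H$, where $\rho_\ell=\exp(-N/z_\ell)$.
\item The \emph{seed} $\sigma_\ell\in\mathbb{Z}_{M_\ell}$ is the sum of the indices in group $\ell$. Let $b_{1,\ell},\dots,b_{N,\ell}$ be the bits to which it is mapped. The \emph{height} $\tau_i$ of main seller $i$ is the largest $\ell\ge1$ such that $b_{i,j}=1$ for all $2\le j\le\ell$.
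\item Given the helpers, each main seller $i$ independently draws a \emph{level} $\lambda_i\in\{1,\dots,\tau_i\}$, with $\Pr[\lambda_i\ge\ell]=1/z_\ell$ for $\ell\le\tau_i$. His margin is $z_{\lambda_i}$ and his capacity is $\kappa_{\lambda_i}$.
\end{enumerate}

The modular sum is a device familiar from hat-guessing puzzles, which were used in auction design in \cite{aggarwal}. The seeds are independent. For fixed $N$, each of them tends to the uniform distribution as $H\to\infty$, because it is a random walk on $\mathbb{Z}_{M_\ell}$ whose steps have full support. With exactly uniform seeds, the heights are independent copies of $\tau$.

\begin{lemma}\label{lem:private}
Under this distribution, every fully truthful auction has expected profit at most $\sum_{i=1}^N\E[\kappa_{\tau_i}]+L\kappa_1$.
\end{lemma}
\begin{pfof}
For main seller $i$, condition on all other types. This fixes $\tau_i$. Lemma~\ref{lem:chain} applies with every $\omega_k$ equal to $1$, so the expected gain from him is at most $\kappa_{\tau_i}$.

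Now fix a group $\ell$, and let $\mathbf{o}$ denote all types outside it. Given the other groups, the law of $\lambda_i$ depends on group $\ell$ only through the bit $b_{i,\ell}$. Either the two possible laws coincide, or they correspond to the height $\ell-1$ and to a height of at least $\ell$. In the latter case, the first law is pointwise at least the second on levels below $\ell$, and the second puts mass $1/z_\ell$ on the remaining levels. So the pointwise maximum of the two laws has total mass at most $1+1/z_\ell$.

Let $\nu(\mathbf{o})$ be the probability of the other groups' types multiplied by these $N$ pointwise maxima. Whatever the types in group $\ell$ are, the conditional probability of $\mathbf{o}$ is at most $\nu(\mathbf{o})$. Moreover,
\[
\sum_{\mathbf{o}}\nu(\mathbf{o})\le(1+1/z_\ell)^N\le1/\rho_\ell .
\]
Fix one helper in the group, the types $\mathbf{h}$ of the rest of his group, and $\mathbf{o}$. Weight each of his types by the probability of the resulting profile. Then every $\omega_k$ is at most $(\rho_\ell/H)\Pr[\mathbf{h}]\,\nu(\mathbf{o})$. His capacity is always $\kappa_1$, so Lemma~\ref{lem:chain} applies. Summing over $\mathbf{h}$, $\mathbf{o}$ and the $H$ helpers bounds the expected gain from the group by $\kappa_1$.
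\end{pfof}

\subsubsection*{An Auction $\A^*$ for Public Capacities.}
The auction reads the levels and indices from the reported valuations alone, treating any unexpected valuation as level $1$ or index $0$. It then computes the seeds, bits and heights. Let $\kappa_{s_i}$ be the public capacity of main seller $i$.

For $\ell=1,\dots,L$, let $\tau_i^{(\ell)}$ be the height obtained after modifying the bits of seller $i$ as follows. Bit $j$ is set to $1$ if $j\le\lambda_i$. It is kept if $\lambda_i<j\le\ell$. Otherwise it is redrawn independently, with mean $\theta_j/\theta_{j-1}$. Define
\[
\Phi_\ell=\sum_{i=1}^N z_{\lambda_i}\,\E\big[a(s_i,\tau_i^{(\ell)},\lambda_i)\big],
\]
where the expectation is only over the redrawn bits. Thus $\Phi_\ell$ depends on the levels, the capacities and the seeds $\sigma_2,\dots,\sigma_\ell$. For $\ell\ge2$, let $B_\ell\subseteq\mathbb{Z}_{M_\ell}$ be the set of values of $\sigma_\ell$ that would make $\Phi_\ell-\Phi_{\ell-1}<-\epsilon N/L$. This set does not depend on the bids of group $\ell$. The auction makes the following offers.

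\begin{enumerate}
\item Main seller $i$ is offered $a(s_i,\tau_i,\ell)$ units at margin $z_\ell$, for each $\ell$.
\item For a helper in group $\ell$, given the indices of the rest of his group, exactly $|B_\ell|$ values $k$ of his own index would put the seed in $B_\ell$. For each such $k$, he is offered $1/|B_\ell|$ units at margin $2^k\rho_\ell/H$.
\end{enumerate}

The offers to a seller do not depend on his own valuation. They total at most his capacity, by Lemma~\ref{lem:offers}(ii) for a main seller and because $\kappa_1\ge1$ for a helper. So $\A^*$ is valuation-truthful and its profit is non-negative.

Call a profile in the support of our distribution \emph{typical} if
\begin{equation}\label{eq:typical}
\sum_{i=1}^N z_{\lambda_i}\frac{d_{\lambda_i}}{\theta_{\lambda_i}}\ge(1-2\epsilon)NC,
\qquad
\sum_{i=1}^N z_{\lambda_i}\le2LN,
\end{equation}
and, in each group $\ell$, the average of $2^k$ over the helpers is at least $M_\ell/2$.

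\begin{lemma}\label{lem:public}
If $\exp(N/z_L)\ge2NC$, then $\underline{\A^*}(\vv,\qq)\ge(1-3\epsilon)NC$ for every typical profile $(\vv,\qq)$.
\end{lemma}
\begin{pfof}
Run $\A^*$ on $(\vv,\qq')$ for any $\qq'\ge\qq$. Then $s_i\ge\lambda_i$ for all $i$.

\emph{Case I: $\sigma_\ell\notin B_\ell$ for every $\ell$.}
The law of $\tau_i^{(1)}$ is that of $\tau$ conditioned on $\tau\ge\lambda_i$. By Lemma~\ref{lem:offers}(iii), $\Phi_1$ equals the first sum in \eqref{eq:typical}. Since $\lambda_i\le\tau_i$, we have $\tau_i^{(L)}=\tau_i$. Seller $i$ accepts the offer at margin $z_{\lambda_i}$, so the gain from the main sellers is at least
\[
\Phi_L\ \ge\ \Phi_1-\epsilon N\ \ge\ (1-3\epsilon)NC .
\]

\emph{Case II: $\sigma_\ell\in B_\ell$ for some $\ell$.}
To bound $|B_\ell|$, replace $\sigma_\ell$ by a uniform element of $\mathbb{Z}_{M_\ell}$, keeping the levels, the capacities and the other seeds fixed. Then $\Phi_\ell-\Phi_{\ell-1}$ is a sum of independent terms of mean zero, one for each $i$ with $\lambda_i<\ell$. Term $i$ is a function of $b_{i,\ell}$ and lies in an interval of length at most $\kappa_Lz_{\lambda_i}$. By \eqref{eq:typical}, the squares of these lengths sum to at most $2\kappa_L^2z_{\ell-1}LN$. Hoeffding's inequality \cite{hoeffding} gives
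\[
\frac{|B_\ell|}{M_\ell}\le\exp\Big(-\frac{2(\epsilon N/L)^2}{2\kappa_L^2z_{\ell-1}LN}\Big)=\exp(-2N/z_\ell)=\rho_\ell^2 .
\]
The actual seed is in $B_\ell$, so every helper in the group receives an offer of $1/|B_\ell|$ units at his own margin. These margins sum to at least $\rho_\ell M_\ell/2$. The gain from the group is therefore at least $1/(2\rho_\ell)\ge\exp(N/z_L)/2\ge NC$.
\end{pfof}

\noindent{\em Proof of Theorem~\ref{thm:lower}:}
Suppose first that the seeds are exactly uniform. Then the levels are independent and identically distributed, with
\[
(1-1/K)\,\theta_\ell/z_\ell\ \le\ \Pr[\lambda_i=\ell]\ \le\ 1/z_\ell .
\]
Since $1/K\le\epsilon$, the summands in \eqref{eq:typical} have means at least $(1-\epsilon)C$ and at most $L$, respectively. Their laws do not depend on $N$. By the law of large numbers, we can choose $N$ so that \eqref{eq:typical} holds with probability at least $1-\epsilon$, and also $\exp(N/z_L)\ge2NC$ and $L\kappa_1\le\epsilon N$.

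This fixes the numbers $M_\ell$. A helper in group $\ell$ has $\E[2^k]=(M_\ell+1)/2$. So we can choose $H$ such that, under the actual distribution, the profile is typical with probability at least $1-2\epsilon$, and $\E[\kappa_{\tau_i}]\le\E[\kappa_\tau]+\epsilon$ for every $i$.

Let $f=\underline{\A^*}$. This benchmark is non-negative and capacity-monotone, and $\A^*$ is $1$-competitive against it. By Lemma~\ref{lem:public}, $\E[f]\ge(1-2\epsilon)(1-3\epsilon)NC$. By Lemma~\ref{lem:private}, a fully truthful auction earns at most $(1+2\epsilon)N\,\E[\kappa_\tau]$ on average. By Lemma~\ref{lem:offers}(i), its competitive ratio is at least
\[
\frac{(1-2\epsilon)(1-3\epsilon)}{1+2\epsilon}\,\big(c(Q)-\epsilon\big),
\]
which exceeds $\beta$ for small $\epsilon$. Together with Theorem~\ref{thm:upper}, this gives $\Pi(\R,Q)=c(Q)$.
\hfill$\blacksquare$

\subsection{Benchmarks Monotone in Both Parameters}

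The construction above does not give a benchmark that is monotone in the valuations. A smaller gap remains when this is also required.

\begin{theorem}\label{thm:two}
Let $\R$ be linear, $n=2$ and $Q=\{1,2\}$. For every $\beta<6/5$ there is a benchmark, non-increasing in the valuations and non-decreasing in the capacities, against which some valuation-truthful auction is $1$-competitive and no fully truthful auction is $\beta$-competitive.
\end{theorem}
\begin{pfof}
Let $K$ be large. Put $f=2K$ if $q_1=2$, $w_1\ge K$ and $w_2\ge2$. Otherwise put $f=2$ if both margins are at least $1$, and $f=0$ if not.

With public capacities, the following offers attain $f$. If $q_1=1$, offer each seller one unit at margin $1$. If $q_1=2$, offer seller 2 one unit at margin $2$, and offer seller 1 two units, at margin $1$ if $w_2<2$ and at margin $K$ otherwise.

Now let $q_2=1$ and let $w_2$ be uniform on $\{1,2\}$. Let $(w_1,q_1)=(1,1)$, except that when $w_2=2$ it is $(K,2)$ with conditional probability $1/K$. Then $\E[f]=3-1/K$. By Lemma~\ref{lem:chain}, a fully truthful auction gains at most $\frac12\cdot1+\frac12\cdot2$ from seller 1. From seller 2 it gains at most $1$ over the profiles with $w_1=1$, and at most $1/K$ from the remaining profile. Its ratio is thus at least $(3-1/K)/(5/2+1/K)$, which tends to $6/5$.
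\end{pfof}

\section{Private Capacities with a Concave Revenue Curve}

\subsection{Setup}

Now let $\R$ be any concave curve. The profit is no longer a sum over sellers, so we decompose it by price. For $p\ge0$, define the \emph{demand}
\[
D(p)=\big|\{k\in\{1,\dots,n\kappa_L\}:\R(k)-\R(k-1)\ge p\}\big| .
\]
It is non-increasing and vanishes for $p>\R(1)$. Given the bids and non-increasing rules $x_i(\cdot)$, put
\[
X^x=\sum_ix_i(v_i),\qquad Z^x(p)=\sum_ix_i(\max\{p,v_i\}),\qquad Y^x(p)=X^x-Z^x(p).
\]
Under threshold payments, $Z^x(p)$ can be read as the quantity bought at prices of at least $p$, and $Y^x(p)$ as the quantity bought more cheaply.

\begin{lemma}\label{lem:profit}
A valuation-truthful auction with allocation rule $x$ has profit at most
\[
\int_0^\infty\min\{Y^x(p),\ D(p)-Z^x(p)\}\dd p .
\]
Equality holds if \eqref{eq:jensen} and \eqref{eq:pay} are equalities and $X^x\le D(0)$.
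\end{lemma}
\begin{pfof}
By concavity, for $1\le k\le n\kappa_L$ the set $\{p\ge0:D(p)\ge k\}$ has length $\max\{\R(k)-\R(k-1),0\}$. Hence $\R(X)\le\int_0^\infty\min\{X,D(p)\}\dd p$ for $0\le X\le n\kappa_L$, with equality if $X\le D(0)$. By \eqref{eq:pay}, the payments total at least $\int_0^\infty Z^x(p)\dd p$. Subtract this and use \eqref{eq:jensen}.
\end{pfof}

So a reduction has two tasks. It must preserve the cheap purchases $Y(p)$, and it must keep the expensive purchases $Z(p)$ well below the demand.

\subsection{Capacity Ladder Auction with Trimming (CLAT)}

We use the randomized doubling grid $\Gamma=\{e^{j+\xi}:j\in\mathbb{Z}\}$, where $\xi$ is uniform on $[0,1)$. Let $\gamma(q)$ be the smallest grid point that is at least $q$. Since $\ln(\gamma(q)/q)$ is uniform on $[0,1)$, summing geometric series gives, for all $q>0$ and $D\ge0$,
\begin{equation}\label{eq:grid}
\E[\gamma(q)]=(e-1)q,\qquad
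\E\sum_{g\in\Gamma,\ g\le\gamma(q)}g=eq,\qquad
\E\sum_{g\in\Gamma,\ g\le D}g=D .
\end{equation}
For $g\ge\kappa_1$, let $\langle g\rangle$ be the largest element of $Q$ that is at most $g$. Order the sellers by the pairs $(v_i,i)$, lexicographically. Let $W_i(p)$ be the total capacity of the sellers $j\ne i$ for which $(v_j,j)$ precedes $(p,i)$. This is the supply ahead of seller $i$ if he bids $p$.

Let $\A$ be a valuation-truthful auction with allocation rule $x$. CLAT differs from CLA in three ways. All rungs above the demand are replaced by the single rung $\kappa_L$. A seller is dropped when there is too much supply ahead of him. The resulting loss is recovered by a Vickrey rule \cite{vickrey,ausubel} for half of the demand.

\begin{enumerate}
\item For each $\xi$, call seller $j$ \emph{large} if $\gamma(q_j)>D(v_j)$. Put $\bar q_j=\kappa_L$ if he is large, and $\bar q_j=\langle\gamma(q_j)\rangle$ otherwise. In both cases $\bar q_j\ge q_j$. Write
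\[
x_i^{\kappa}(p)=x_i\big((p,\vv_{-i}),(\kappa,\bar\qq_{-i})\big).
\]
\item For each $\xi$, define
\[
S_i(p)=\min\{x_i^{\kappa_L}(p),\,D(p),\,\gamma(q_i)\}+\sum_{g\in\Gamma,\ \kappa_1\le g\le\gamma(q_i)}\ind[g\le D(p)]\ x_i^{\langle g\rangle}(p).
\]
\item Define the trimmed rule and the Vickrey rule by
\begin{align*}
\alpha_i(p)&=\ind[W_i(p)<D(p)/2]\ \E_\xi[S_i(p)],\\
u_i(p)&=\min\big\{q_i,\ \max\{D(p)/2-W_i(p),\,0\}\big\}.
\end{align*}
\item Use the allocation rule $y_i=(\alpha_i+2u_i)/(2e+1)$, with threshold payments and the rounding of Lemma~\ref{lem:pay}(b).
\end{enumerate}

\begin{lemma}\label{lem:truth}
CLAT is feasible and fully truthful.
\end{lemma}
\begin{pfof}
Since $x_i^{\langle g\rangle}\le g$, the identities \eqref{eq:grid} give
\begin{equation}\label{eq:mass}
\alpha_i(p)\le(2e-1)q_i\qquad\text{and}\qquad\alpha_i(p)\le2D(p).
\end{equation}
Hence $y_i\le q_i$. Neither $\bar\qq_{-i}$ nor the function $W_i$ depends on the report of seller $i$, and $W_i$ is non-decreasing. So each term of $S_i$, as well as $\alpha_i$ and $u_i$, is non-increasing in $p$. Also $S_i$, $\alpha_i$ and $u_i$ are non-decreasing in $q_i$. They vanish for $p>\R(1)$, so Lemma~\ref{lem:pay}(b) applies.
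\end{pfof}

From now on the bids are fixed. The next lemma bounds the expensive purchases.

\begin{lemma}\label{lem:Z}
For all $p\ge0$, we have $Z^\alpha(p)+2Z^u(p)\le2e\,D(p)$.
\end{lemma}
\begin{pfof}
If $Z^\alpha(p)>0$, let $k$ be the last seller in the order who contributes to it, and let $p'=\max\{p,v_k\}$. The other contributors have total capacity at most $W_k(p')<D(p')/2\le D(p)/2$. Apply the first bound in \eqref{eq:mass} to them and the second to seller $k$. This gives $Z^\alpha(p)\le(e+3/2)D(p)$.

If $Z^u(p)>0$, define $k$ and $p'$ in the same way for $Z^u(p)$. The others contribute at most $W_k(p')$, and seller $k$ contributes at most $D(p')/2-W_k(p')$. So $Z^u(p)\le D(p)/2$. The claim follows because $e+5/2\le2e$.
\end{pfof}

Call seller $i$ \emph{early} if $W_i(v_i)<D(v_i)/2$, and \emph{late} otherwise. The early sellers form a prefix of the order, and this prefix does not depend on $\xi$. Let $\Lambda(p)$ be the set of late sellers with $v_i<p$, and let $V(p)$ be their total capacity. We next show that the sellers who are dropped push down the prices of the Vickrey rule.

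\begin{lemma}\label{lem:vickrey}
For all $p\ge0$, we have $Y^u(p)\ge\min\{V(p),\,D(p)/2\}$.
\end{lemma}
\begin{pfof}
Assume that $V(p)$ and $D(p)$ are positive. Number the sellers in order, and let $1,\dots,k$ be the early ones. Then $v_{k+1}<p$ and
\[
q_1+\dots+q_k\ \ge\ D(v_{k+1})/2\ \ge\ D(p)/2 .
\]
In particular $k\ge1$. For $i<k$ we have $q_1+\dots+q_i<D(v_{i+1})/2\le D(v_i)/2$, so $u_i(v_i)=q_i$. Late sellers contribute to neither $X^u$ nor $Z^u(p)$. Therefore
\[
X^u=\min\{q_1+\dots+q_k,\ D(v_k)/2\}\ \ge\ D(p)/2 .
\]
If $Z^u(p)=0$, we are done. Otherwise $u_j(p)>0$ for some early $j$. The sum $W_j(p)$ counts every other early seller and every seller in $\Lambda(p)$. Hence
\[
Z^u(p)\le\sum_{i\le k,\ i\ne j}q_i+\frac{D(p)}2-W_j(p)\ \le\ \frac{D(p)}2-V(p),
\]
and so $Y^u(p)\ge V(p)$.
\end{pfof}

For each $\xi$, let $\bar x_i(p)=x_i^{\bar q_i}(p)$, where $\bar\qq$ is held fixed as $p$ varies. These are the allocation rules of $\A$ on the input $(\vv,\bar\qq)$. Let
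\[
\phi_\xi(p)=\min\{Y^{\bar x}(p),\ D(p)-Z^{\bar x}(p)\}.
\]

\begin{lemma}\label{lem:Y}
For all $p\ge0$, we have $\E_\xi[\phi_\xi(p)]\le\min\{Y^\alpha(p)+2Y^u(p),\ D(p)\}$.
\end{lemma}
\begin{pfof}
Clearly $\phi_\xi(p)\le D(p)$. Fix $\xi$, and let $\Delta_\xi$ be the sum of the non-negative drops $S_i(v_i)-S_i(p)$ over the early sellers with $v_i<p$. We claim that
\begin{equation}\label{eq:claim}
\phi_\xi(p)\le\Delta_\xi+\min\Big\{\sum_{i\in\Lambda(p)}\gamma(q_i),\ D(p)\Big\}.
\end{equation}
This is clear if the minimum equals $D(p)$, so suppose that it does not. Recall that $Y^{\bar x}(p)$ is the sum of $\bar x_i(v_i)-\bar x_i(p)$ over the sellers with $v_i<p$. Each $i\in\Lambda(p)$ has $\gamma(q_i)<D(p)\le D(v_i)$. So he is not large, and he contributes at most $\bar q_i\le\gamma(q_i)$.

Now let $i$ be early with $v_i<p$. All terms of $S_i$ are non-increasing, so the drop of $S_i$ is at least the drop of any one term. If $i$ is not large, the term $g=\gamma(q_i)$ equals $\bar x_i(v_i)$ at $v_i$ and is at most $\bar x_i(p)$ at $p$. If $i$ is large, the first term equals $\min\{\bar x_i(v_i),D(v_i)\}$ at $v_i$ and is at most $\bar x_i(p)$ at $p$. So either the drop of $S_i$ is at least $\bar x_i(v_i)-\bar x_i(p)$, or it is at least
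\[
D(v_i)-\bar x_i(p)\ \ge\ D(p)-Z^{\bar x}(p)\ \ge\ \phi_\xi(p).
\]
If the second alternative holds for some $i$, then \eqref{eq:claim} follows at once. Otherwise, summing over the sellers bounds $Y^{\bar x}(p)$ by the right side of \eqref{eq:claim}. This proves the claim.

An early seller has $\alpha_i(v_i)=\E_\xi[S_i(v_i)]$ and $\alpha_i(p)\le\E_\xi[S_i(p)]$. Hence $\E_\xi[\Delta_\xi]\le Y^\alpha(p)$. By \eqref{eq:grid} and Lemma~\ref{lem:vickrey}, the expectation of the last term in \eqref{eq:claim} is at most
\[
\min\{(e-1)V(p),\,D(p)\}\ \le\ 2\min\{V(p),\,D(p)/2\}\ \le\ 2Y^u(p).
\]
Taking expectations in \eqref{eq:claim} completes the proof.
\end{pfof}

\begin{theorem}\label{thm:concave}
For every concave revenue curve, CLAT is fully truthful (in expectation), and its expected profit is at least $\underline{\A}(\vv,\qq)/(2e+1)$ on every input. Consequently $\Pi(\R,Q)\le2e+1$.
\end{theorem}
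\begin{pfof}
Truthfulness is Lemma~\ref{lem:truth}. By Lemma~\ref{lem:Z}, $D(p)-Z^y(p)\ge D(p)/(2e+1)$. In particular $X^y=Z^y(0)\le D(0)$, so Lemma~\ref{lem:profit} holds with equality for CLAT. Its profit is therefore at least
\[
\frac1{2e+1}\int_0^\infty\min\{Y^\alpha(p)+2Y^u(p),\ D(p)\}\dd p .
\]
By Lemma~\ref{lem:Y}, the integral is at least $\E_\xi\int_0^\infty\phi_\xi(p)\dd p$. By Lemma~\ref{lem:profit} applied to $\A$, this is at least $\E_\xi[\A(\vv,\bar\qq)]$. Finally, $\bar\qq\ge\qq$ for every $\xi$.
\end{pfof}

\section{Conclusion and Future Work}

We have measured what private capacities cost a prior-free buyer, for capacity-monotone benchmarks and capacities in a known finite set that cannot be overstated. For linear revenue curves the worst-case loss is exactly the online bidding ratio $c(Q)$. For concave curves, with truthfulness in expectation, the supremum of the loss over all curves and all $Q$ lies between $e$ and $2e+1$.

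We do not know whether curvature actually raises this supremum above $e$, or whether the concave reduction can be made universally truthful. For linear curves and benchmarks that are also monotone in the valuations, the supremum over $Q$ lies between $6/5$ and $e$, and its exact value is open.

\begin{thebibliography}{99}

\bibitem{aggarwal}
Aggarwal, G., Fiat, A., Goldberg, A.V., Hartline, J.D., Immorlica, N., Sudan, M.: Derandomization of auctions. In: STOC (2005)

\bibitem{ausubel}
Ausubel, L.M.: An efficient ascending-bid auction for multiple objects. American Economic Review 94(5) (2004)

\bibitem{cgl}
Chen, N., Gravin, N., Lu, P.: Optimal competitive auctions. In: STOC (2014). arXiv:1401.0880

\bibitem{cgl2}
Chen, N., Gravin, N., Lu, P.: Competitive analysis via benchmark decomposition. In: EC (2015). arXiv:1411.2079

\bibitem{chrobak}
Chrobak, M., Kenyon, C., Noga, J., Young, N.E.: Oblivious medians via online bidding. arXiv:cs/0504103. Journal version: Incremental medians via online bidding. Algorithmica 50(4) (2008)

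\bibitem{devanur}
Devanur, N.R., Haghpanah, N., Psomas, C.A.: Optimal multi-unit mechanisms with private demands. In: EC (2017). arXiv:1704.05027

\bibitem{feng}
Feng, Y., Hartline, J.D., Li, Y.: Optimal auctions vs.\ anonymous pricing: Beyond linear utility. In: EC (2019). arXiv:1905.04257

\bibitem{goldberg}
Goldberg, A.V., Hartline, J.D., Karlin, A.R., Saks, M., Wright, A.: Competitive auctions. Games and Economic Behavior 55(2) (2006)

\bibitem{hoeffding}
Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58(301) (1963)

\bibitem{iyengar}
Iyengar, G., Kumar, A.: Optimal procurement mechanisms for divisible goods with capacitated suppliers. Review of Economic Design 12(2) (2008)

\bibitem{malakhov}
Malakhov, A., Vohra, R.V.: An optimal auction for capacity constrained bidders: A network perspective. Economic Theory 39(1) (2009)

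\bibitem{myerson}
Myerson, R.B.: Optimal auction design. Mathematics of Operations Research 6(1) (1981)

\bibitem{ray}
Ray, A., Mandal, D., Narahari, Y.: Profit maximizing prior-free multi-unit procurement auctions with capacitated sellers. arXiv:1504.01020 (2015)

\bibitem{vickrey}
Vickrey, W.: Counterspeculation, auctions, and competitive sealed tenders. Journal of Finance 16(1) (1961)

\bibitem{wu}
Wu, J., Qiao, Y., Zhang, L., Wang, C., Liu, M.: A multi-unit profit competitive mechanism for cellular traffic offloading. In: AAAI (2020). doi:10.1609/aaai.v34i02.5607

\end{thebibliography}

\end{document}
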